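# How large a window is needed to estimate a repulsive pairwise interaction function?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, in supremum norm, of a repulsive interaction function of range one from a single point pattern in $[0,n]^d$, at a large known activity $\beta$. The risk is maximized over boundary conditions and over a Lipschitz class with a large enough constant. We determine, up to constant factors, the logarithm of the smallest $n$ at which a fixed small error is attainable. Its order is $\beta$, even for interaction functions bounded away from zero. It becomes $\log^2\beta$ if a small fixed repulsion is imposed near the origin, and $\log\beta$ if the interaction function is also bounded away from zero. Counting isolated pairs attains the first two orders and misses the third. The first two lower bounds are also proved within the class of stationary processes, but only for $d=1$ and when the interaction function may vanish.

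**Keywords:** pairwise interaction point process, minimax lower bound, high activity, isolated pairs, void probability.

## 1 Introduction

Morsli [10] estimates the interaction function of a repulsive finite-range Gibbs point process from the pairs of points that have no other neighbour. She studies uniform convergence under mixing conditions derived from Dobrushin's uniqueness condition. A similar use of isolated points appears in Coeurjolly and Morsli [4]. Other nonparametric methods are due to Diggle, Gates and Stibbard [5] and to Ba, Coeurjolly and Cuevas-Pacheco [1], who prove consistency and asymptotic normality of a series estimator. In this literature the model is fixed while the window grows.

The normalization in [10] is a void probability, which can be exponentially small in the activity $\beta$. One may suspect that the method is wasteful, since it discards nearly all pairs of a dense pattern. We show that, in the worst case over boundary conditions, no method escapes this cost. There are two smooth interaction functions, more than $1/2$ apart, that cannot be distinguished on windows of side $e^{c\beta}$. More generally, for large $\beta$ we find the order of the logarithm of the necessary window side in terms of a small guaranteed repulsion at the origin and of the maximal height of the potential. This also identifies the regime where isolated pairs can be improved upon.

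We know of no earlier lower bound in the activity for this problem. The closest results concern graphical models, where the sample size must be exponential in the degree (Santhanam and Wainwright [12]; Bresler, Gamarnik and Shah [3]). From [3] we take the idea of hiding an interaction between sites that are rarely occupied together. There, the graph singles out these sites. Under translation invariance one displacement has to be rare *everywhere*, including at the defects of the pattern, and this is the main difficulty. Our examples use the tendency of bounded repulsive potentials to form clusters, known in physics (Likos et al. [9]), and a summation over scales reminiscent of Wiener's criterion. A different instability, in the gas phase and caused by the divergence of the potential at the origin, is established by Frommer and Hanke [6].

Section 2 fixes the notation and Section 3 introduces the model and two estimators. The results are stated in Section 4 and proved in Section 5. The Appendix lists the classical facts that we use.

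## 2 Notation and basic tools

We write $|z|$ for the maximum norm, $\|z\|$ for the Euclidean norm, $|B|$ for volume, $\#$ for cardinality and $d_{TV}$ for total variation distance. The window is $\Lambda_n=[0,n]^d$, $n\ge2$.

An *interaction function* is an even measurable $V:\mathbb R^d\to[0,1]$ with $V(z)=1$ for $|z|\ge1$. Lengths are thus measured in units of the range $R$, and $\beta$ stands for $\beta^*R^d$ in the notation of [10]. For a finite configuration $\mathbf x$ and a locally finite configuration $\omega$, put
$$w(\mathbf x\mid\omega)=\beta^{\#\mathbf x}\prod_{\{x,y\}}V(x-y),$$
where the product runs over the pairs of $\mathbf x\cup\omega$ that meet $\mathbf x$. Let $\nu$ be the measure on finite subsets of a bounded set $D$ that equals $dx_1\cdots dx_k/k!$ on $k$-point sets. Define
$$Z_D(\omega)=\int w(\mathbf x\mid\omega)\,\nu(d\mathbf x),\qquad f^V_D(\cdot\mid\omega)=w(\cdot\mid\omega)/Z_D(\omega).$$

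A point process $\mathbf X$ is *Gibbs on $\Lambda$* if, for every bounded Borel $D\subset\Lambda$, the conditional density of $\mathbf X\cap D$ given $\mathbf X\setminus D$ is $f^V_D(\cdot\mid\mathbf X\setminus D)$. It then satisfies the iterated Georgii–Nguyen–Zessin formula [11]: for $\varphi\ge0$ and $\mathbf x=\{x_1,\dots,x_k\}$,
$$\mathbb E\sum^{\ne}_{x_1,\dots,x_k\in\mathbf X\cap\Lambda}\varphi(\mathbf x,\mathbf X\setminus\mathbf x)=\int_{\Lambda^k}\mathbb E\big[\varphi(\mathbf x,\mathbf X)\,w(\mathbf x\mid\mathbf X)\big]\,dx_1\cdots dx_k.\tag{2.1}$$

**Lemma 1.** *If $U\le V$ then, with $0/0=1$,*
$$d_{TV}\big(f_D^U(\cdot\mid\omega),f_D^V(\cdot\mid\omega)\big)\le\int\sum_{\{x,y\}}\Big(1-\frac UV(x-y)\Big)f^V_D(\mathbf x\mid\omega)\,\nu(d\mathbf x),$$
*where the sum runs over the pairs of $\mathbf x\cup\omega$ that meet $\mathbf x$.*

*Proof.* Both densities dominate $w^U/Z_D^V$. The distance is therefore at most $1-Z^U_D/Z^V_D=\int(1-\prod U/V)f_D^V\,d\nu$. Now use $1-\prod u_i\le\sum(1-u_i)$ for $u_i\in[0,1]$. ∎

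## 3 The model and two estimators

Let $\mathcal G_n(V)$ be the set of laws that are Gibbs on $\Lambda_n$ for $(\beta,V)$. It contains every stationary Gibbs process on $\mathbb R^d$. It also contains the *free model*, which has no point outside $\Lambda_n$. We observe $\mathbf X\cap\Lambda_n$. Since $\beta$ is known, estimating $V$ is equivalent to estimating the function $\beta V$ considered in [10].

Let $\mathcal V(\epsilon,H)$ be the set of interaction functions that are $K$-Lipschitz on $\{|z|<1\}$ and satisfy
$$V\ge e^{-H}\ \text{ everywhere},\qquad V(z)\le e^{-\epsilon}\ \text{ for }|z|\le1/10 .$$
The choice $\epsilon=0$, $H=\infty$ removes both restrictions. Put
$$L=\log(e+\beta\epsilon),\qquad m=\beta Le^{-L},\qquad \Xi=m\min(H,L).$$

**Cells.** Place $q=\lfloor n/6\rfloor^d$ blocks of side 6, with disjoint interiors, in $\Lambda_n$. Let $x_k$ be their centres, and call $x_k+[-2,2]^d$ the $k$-th *cell*. Given the configuration outside all cells, the cell contents $\mathbf X_k$ are independent. Their densities $f_k^V$ depend only on observed points.

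**Isolated pairs.** For an accuracy $\delta\in(0,1/2)$ let
$$h=1/\lceil8K/\delta\rceil,\qquad A=[0,h)^d,\qquad \mathcal T=\{t\in h\mathbb Z^d:0<|t|\le1-h\}.$$
Let $N_0$ be the number of empty cells. For $t\in\mathcal T$, let $N_t$ be the number of cells containing exactly two points, one in $x_k+A$ and one in $x_k+t+A$. Set
$$\widehat V_n(t)=\frac{N_t}{\beta^2h^{2d}N_0},$$
with value $0$ if $N_0=0$. For $|z|<1$, use the value at a nearest point of $\mathcal T$, which is within $2h$ of $z$. For $|z|\ge1$, use the value 1. This is a version by cells of the estimator of [10].

**Minimum distance.** Following Yatracos [13], take a finite $\zeta$-net $\mathcal N\subset\mathcal V(\epsilon,H)$ for the supremum norm, with $\zeta$ chosen in Section 5.5. Let $\widetilde V_n$ minimize over $U\in\mathcal N$ the quantity
$$\Delta(U)=\max_{U',U''\in\mathcal N}\Big|\frac1q\sum_{k=1}^q\Big(\mathbb 1\{\mathbf X_k\in S_k\}-\int_{S_k}f^U_k\,d\nu\Big)\Big|,\qquad S_k=\{f_k^{U'}>f_k^{U''}\}.$$

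## 4 The necessary window size

Below, $K_0,\beta_0,\epsilon_0,c$ are positive constants depending only on $d$, and $C$ depends only on $d$ and $K$. We have not tried to optimize them.

**Condition (P):** $K\ge K_0$, $\beta\ge\beta_0$, $0\le\epsilon\le\epsilon_0$ and $1\le H\le\infty$.

**Theorem 1.** *Let $d\ge1$ and assume Condition (P). The suprema below are over $V\in\mathcal V(\epsilon,H)$ and $\mathbb P\in\mathcal G_n(V)$.*

*1) If $n\le e^{c\Xi}$, every estimator $V_n^*$ satisfies*
$$\sup\mathbb P\big(\|V_n^*-V\|_\infty\ge1/4\big)\ge1/2-e^{-c\Xi}.$$
*This remains true if the supremum is restricted to free models.*

*2) If $0<\delta<1/2$ and $n\ge(e^{\Xi}/\delta)^C$, some estimator $V_n^*$ satisfies*
$$\sup\mathbb P\big(\|V_n^*-V\|_\infty>\delta\big)\le\delta .$$

As $\beta\to\infty$ with $\epsilon$ and $H$ fixed, the critical value of $\log n$ has the following order.

| Class | Order of $\log n$ | Attained by isolated pairs |
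|---|---|---|
| $\epsilon=0$, $1\le H\le\infty$ | $\beta$ | yes |
| $0<\epsilon\le\epsilon_0$, $H=\infty$ | $\epsilon^{-1}\log^2\beta$ | yes |
| $0<\epsilon\le\epsilon_0$, $1\le H<\infty$ | $H\epsilon^{-1}\log\beta$ | no |

### 4.1 Indistinguishable interaction functions

Let $t_0=(1/2,0,\dots,0)$.

**Theorem 2.** *Under Condition (P) there are $V_0,V_1\in\mathcal V(\epsilon,H)$, depending on $(\beta,\epsilon,H)$, with $V_0(t_0)=e^{-H}$ and $V_1(t_0)=1$. They are $C^\infty$ on $\mathbb R^d$, with each derivative bounded independently of $(\beta,\epsilon,H)$, and they satisfy the following.*

*1) Their free models on $\Lambda_n$ are within total variation distance $n^de^{-c\Xi}$.*

*2) Every stationary Gibbs process for $V_1$ is within total variation distance $n^de^{-c\Xi}$ of a law in $\mathcal G_n(V_0)$.*

On the line both processes can be taken stationary.

**Theorem 3.** *Let $d=1$, $H=\infty$ and assume Condition (P). There are $V_0,V_1\in\mathcal V(\epsilon,\infty)$ with $V_0(t_0)=0$ and $V_1(t_0)=1$, and stationary Gibbs processes for them whose restrictions to $[0,n]$ are within total variation distance $ne^{-c\Xi}$. In this case Theorem 1 therefore also holds with the suprema restricted to stationary Gibbs processes.*

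In the plane, the exponential bound needs neither anisotropy nor functions that vary with $\beta$.

**Theorem 4.** *Let $d=2$. There are two fixed radial $C^\infty$ interaction functions $V_0,V_1$ with $\|V_1-V_0\|_\infty=1$ and the following property. For $\beta\ge\beta_0$, every stationary Gibbs process for $V_1$ is within total variation distance $n^2e^{-c\beta}$ of a law in $\mathcal G_n(V_0)$.*

For $d\ge2$ we do not prove that both processes can be stationary. That would require showing that very rare pairs cannot select the infinite-volume phase.

### 4.2 When isolated pairs are optimal

**Theorem 5.** *Assume Condition (P).*

*1) If $0<\delta<1/2$ and $n\ge(e^{mL}/\delta)^C$, then $\mathbb P(\|\widehat V_n-V\|_\infty>\delta)\le\delta$ for all $V\in\mathcal V(\epsilon,H)$ and $\mathbb P\in\mathcal G_n(V)$.*

*2) Let $\mathbf X$ be a stationary Gibbs process for the function $V_1$ of Theorem 2. With probability at least $1-n^de^{-cmL}$, every $x\in\mathbf X\cap\Lambda_n$ has at least two other points of $\mathbf X$ in $x+(-1,1)^d$.*

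On the event in 2), the numerator and the denominator of the estimator of [10], used with the Euclidean range $\sqrt d$, both vanish. When $H$ is much smaller than $L$, far smaller windows suffice for another estimator.

**Theorem 6.** *Assume Condition (P) and $H<\infty$. If $0<\delta<1/2$ and $n\ge(e^{mH}/\delta)^C$, then for a suitable $\zeta$ we have $\mathbb P(\|\widetilde V_n-V\|_\infty>\delta)\le\delta$ for all $V\in\mathcal V(\epsilon,H)$ and $\mathbb P\in\mathcal G_n(V)$.*

## 5 Proofs

### 5.1 Proof of Theorem 2

We shall make a pair with displacement near $t_0$ costly unless the cube of radius one around it is almost empty. An almost empty cube forces many points into thin layers along its boundary, at every scale. These points then repel one another too strongly.

**Construction.** Fix
$$\kappa=\frac1{36d},\qquad M=2d\,30^{d-1}+4,\qquad J=3+\frac{96M^2}{\kappa},\qquad\eta=4^{-J}.$$
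With $\ell_0=\ell_0(d)$ large, put
$$\ell=L+\ell_0,\qquad a=e^\ell/\beta,\qquad\mu=\ell/a,\qquad k_j=\kappa\mu2^{-j}\quad(4\le j\le J).$$
We have $\beta/\mu=e^\ell/\ell$. We can therefore choose $\ell_0$ so that
$$4^{-Jd}\beta/\mu\ge e^{3\ell/4},\qquad e\,3^d\beta/k\le e^{2\ell}\quad\text{for all }k\ge k_J/(2M).\tag{5.1}$$

Next, $a=e^{\ell_0}(\epsilon+e/\beta)\ge\epsilon$. By the choice of $\epsilon_0$ and $\beta_0$, we can make $a$ as small as we wish. In particular we assume $ad2^J\le1$ and $k_J\ge4M$. The ratios $\ell/L$ and $\mu/m$ lie between positive constants depending only on $d$. Also,
$$\log\beta=\ell+\log(1/a)\le\big(a+a\log(1/a)\big)\mu,\tag{5.2}$$
so $\log\beta$ is an arbitrarily small fraction of $m$.

Let
$$\psi(z)=\sum_{i=1}^d(z_i^2+\eta^2)^{-1/4},\qquad G=\{|z-t_0|\le\eta\}\cup\{|z+t_0|\le\eta\}.$$
Fix smooth even functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$ such that:

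- $\chi_1=1$ for $|z|\le1/10$ and $\chi_1=0$ for $|z|\ge1/5$;
- $\chi_2=0$ for $|z|\le1-\eta$ and $\chi_2=1$ for $|z|\ge1$;
- $\chi_3(t_0)=1$ and $\chi_3=0$ outside $G$.

Define
$$V_0=e^{-H}+\chi_1(e^{-a\psi}-e^{-H})+\chi_2(1-e^{-H}),\qquad V_1=V_0+\chi_3(1-e^{-H}).$$
We have $a\psi\le1$ everywhere and $\psi\ge1$ on $\{|z|\le1/10\}$. Hence both functions belong to $\mathcal V(\epsilon,H)$ for $K\ge K_0(d)$, and they have the stated regularity.

In the rest of this subsection, $\mathbf X$ is either a Gibbs process on $\Lambda=\mathbb R^d$ or the free model on $\Lambda=\Lambda_n$, for $V_1$. Fix $x\in\Lambda$.

**Lemma 2.** *Let $D_j=\{z\in\Lambda:|z-x|\le1+4^{-j}\}$. For $4\le j\le J$,*
$$\mathbb P\big(\#(\mathbf X\cap D_j)\le k_j\big)\le e^{-\ell k_j}.$$

*Proof.* Condition on $\omega=\mathbf X\setminus D_j$. By (5.1), the configurations with at most $k_j$ points have total weight at most
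$$\sum_{i\le k_j}\frac{(3^d\beta)^i}{i!}\le\Big(\frac{e\,3^d\beta}{k_j}\Big)^{k_j}\le e^{2\ell k_j}.$$

Choose a cube $Q\subset\Lambda$ of side $4^{-j}$ containing $x$. Its points do not interact with $\omega$. For independent uniform points $z,z'$ of $Q$,
$$\mathbb E\psi(z-z')\le\sum_i\mathbb E|z_i-z_i'|^{-1/2}=\tfrac83d\,2^j\le3d\,2^j.$$
Let $k=\lceil6k_j\rceil$. Then $k\le\mu$ and $\binom k2\,3ad\,2^j\le k\ell/4$. We keep only the $k$-point configurations in $Q$ and use Jensen's inequality and (5.1):
$$Z_{D_j}(\omega)\ge\Big(\frac{\beta4^{-jd}}k\Big)^ke^{-k\ell/4}\ge e^{k\ell/2}\ge e^{3\ell k_j}.$$
Dividing the two bounds gives the claim. ∎

Call $z\in\mathbf X$ *overloaded* if $\prod_{z'\in\mathbf X\setminus z}V_1(z-z')\le e^{-6\ell}$.

**Lemma 3.** *The probability that $x+[-3/2,3/2]^d$ contains at least $k_J/(2M)$ overloaded points is at most $e^{-\ell k_J/(2M)}$.*

*Proof.* Let $k=\lceil k_J/(2M)\rceil$. Suppose that $z_1,\dots,z_k$ are all overloaded in $\omega\cup\{z_1,\dots,z_k\}$. Each factor $V_1\le1$ of $w(\{z_1,\dots,z_k\}\mid\omega)$ occurs in at most two of the $k$ defining products. This weight is therefore at most $\beta^ke^{-3\ell k}$. By (2.1) and (5.1), the expected number of $k$-sets of overloaded points in the cube is at most $(3^d\beta)^ke^{-3\ell k}/k!\le e^{-\ell k}$. ∎

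**Proposition 1.** *For $y\in x+G$, let $Y$ be the number of points of $\mathbf X$ in*
$$\{z:|z-x|\le1-\eta\}\setminus\big((x+G)\cup(y+G)\big).$$
*Then $\mathbb P(Y\le k_J/2)\le Je^{-\ell k_J/(2M)}$.*

*Proof.* Translate $x$ to the origin. Cover $[-3/2,3/2]^{d-1}$ by $30^{d-1}$ cubes of side $1/10$. For each such cube $Q'$, each $i\le d$ and each sign, consider the plates
$$\{z:|z_i\mp1|\le4^{-j},\ (z_l)_{l\ne i}\in Q'\},\qquad4\le j\le J .$$
Add the four cubes that form $G\cup(y+G)$, regarded as plates that do not depend on $j$. This gives $M$ families $(B_{\alpha,j})_j$ with the following properties:

- Each family is nonincreasing in $j$ and lies in $[-3/2,3/2]^d$.
- Each $B_{\alpha,j}$ has diameter at most $1/10$ in the maximum norm, and width at most $2\cdot4^{-j}$ in some coordinate.
- Every point of $\mathbf X\cap D_j$ not counted by $Y$ lies in some $B_{\alpha,j}$.

Suppose that $Y\le k_J/2$ and that $\#(\mathbf X\cap D_j)>k_j$ for all $j$. For each $j$, some $B_{\alpha,j}$ then contains at least $k_j/(2M)$ points. One value of $\alpha$ serves for a set $I$ of at least $(J-3)/M=96M/\kappa$ indices $j$.

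Take $z\in\mathbf X\cap B_{\alpha,\max I}$. If $j\in I$ and $z'\in B_{\alpha,j}$, then
$$\psi(z-z')\ge(4\cdot16^{-j}+\eta^2)^{-1/4}\ge2^{j-1}.$$
Using the largest such $j$ and summing a geometric series, we obtain
$$\psi(z-z')\ge\frac14\sum_{j\in I}2^j\,\mathbb 1\{z'\in B_{\alpha,j}\}.$$
Inside a plate, $V_1=e^{-a\psi}$ applies to all differences. Each $B_{\alpha,j}$, $j\in I$, contains at least $k_j/(4M)$ points other than $z$. Hence
$$-\log\prod_{z'\in\mathbf X\setminus z}V_1(z-z')\ge\frac a4\sum_{j\in I}2^j\frac{k_j}{4M}=\frac{\kappa\ell\,\#I}{16M}\ge6\ell .$$
All the points of $\mathbf X\cap B_{\alpha,\max I}$ are thus overloaded, and there are at least $k_J/(2M)$ of them. Lemmas 2 and 3 and a union bound complete the proof. ∎

**Conclusion.** Let $z$ be counted by $Y$. If $|z-x|\ge1/5$, then $V_1(z-x)=e^{-H}$. Otherwise $1/5\le|z-y|\le1-\eta$, and $V_1(z-y)=e^{-H}$. Therefore, for $y\in x+G$,
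$$\mathbb E\,w(\{x,y\}\mid\mathbf X)\le\beta^2\big(e^{-Hk_J/2}+Je^{-\ell k_J/(2M)}\big)\le e^{-c\Xi},\tag{5.3}$$
where (5.2) absorbs the prefactors.

Call $\{x,y\}$ a *$G$-pair* if $y-x\in G$. By (2.1) and (5.3), the expected number of $G$-pairs meeting $\Lambda_n$ is at most $n^de^{-c\Xi}$. Now $V_0\le V_1$, with equality off $G$. Lemma 1 with $D=\Lambda_n$ and $\omega=\emptyset$ gives 1).

For 2), keep $\omega=\mathbf X\setminus\Lambda_n$ and resample the inside from $f^{V_0}_{\Lambda_n}(\cdot\mid\omega)$. The resulting law belongs to $\mathcal G_n(V_0)$. Apply Lemma 1 and integrate over $\omega$. ∎

### 5.2 Proof of Theorem 3

Use the same construction with $\chi_2=\mathbb 1\{|z|\ge1\}$. The functions remain in $\mathcal V(\epsilon,\infty)$. The proof of (5.3) is unchanged, because it used only $0\le V_1\le1$ on $\{1-\eta<|z|<1\}$. Write $\theta\le1/2$ for the right side of (5.3).

**Renewal structure.** We recall the classical construction. A *clump* is a finite configuration $\gamma$ with leftmost point 0 and all gaps smaller than 1. A *cycle* is a clump followed by a gap $g\ge1$. Let $\tau$ be the length of the cycle. For $i=0,1$, let $w_i(\gamma)$ be the weight for $V_i$ with empty boundary, and put
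$$F_i(p)=\iint w_i(\gamma)e^{-p\tau}\,d\gamma\,dg .$$
Here $d\gamma$ is Lebesgue measure on the ordered positions of the points other than 0, summed over their number.

The free partition function $Z_i(T)$ of $[0,T]$ is submultiplicative. Hence $p_i=\lim T^{-1}\log Z_i(T)$ exists and $Z_i(T)\ge e^{p_iT}$. Placing at most one point in every second unit interval shows that $p_1\ge p_0\ge\frac12\log(1+\beta)\ge1$.

Splitting configurations into clumps gives
$$\int_0^\infty e^{-pT}(Z_i(T)-1)\,dT=\frac{e^p}p\sum_{k\ge1}F_i(p)^k.$$
For $p>p_i$ the left side is finite and at least $(p-p_i)^{-1}-p^{-1}$. It follows that $0<1-F_i(p)\le e^p(p-p_i)/p_i$. By monotone convergence,
$$\pi_i=w_i(\gamma)e^{-p_i\tau}\,d\gamma\,dg$$
is a probability measure with finite mean cycle length $\bar\tau_i$. Under $\pi_i$, the variable $g-1$ is exponential with rate $p_i$ and independent of $\gamma$.

Let $\mathbb P_i$ be the stationary concatenation of independent cycles with law $\pi_i$. It is Gibbs. Indeed, for a bounded interval $I$, let $u$ be the last start of a cycle before $I$, and let $v$ be the first start more than one unit after $I$. Both are determined by $\mathbf X\setminus I$. The density of the configuration in $[u,v)$ is proportional to its weight $w_i$ times $e^{-p_i(v-u)}$, and the last factor does not involve $\mathbf X\cap I$.

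**Comparison.** Let $b$ be the number of $G$-pairs in a cycle, and call the cycle *bad* if $b\ge1$. Since $w_0=w_1$ on $\{b=0\}$ and $p_0\le p_1$,
$$\pi_0\ge\mathbb 1\{b=0\}\,\pi_1.\tag{5.4}$$

In a clump of positive weight, each gap is either smaller than $1/5$ or belongs to $G$. A run of gaps smaller than $1/5$ has total length smaller than $1/5$, because $V_1=0$ on $[1/5,2/5]$. So the clump has length at most $1+b$.

By (5.3), $\int b\,d\pi_1\le\theta\bar\tau_1$. Consequently $\bar\tau_1\le3+\theta\bar\tau_1$, which gives $\bar\tau_1\le6$ and
$$\pi_1(\text{bad})\le6\theta,\qquad\int_{\text{bad}}\tau\,d\pi_1\le24\theta .$$
Under $\pi_0$ we have $b=0$, so $\int\tau^2d\pi_0\le10$. The difference of the two sides of (5.4) has mass at most $6\theta$. The Cauchy–Schwarz inequality then gives $\bar\tau_0\le\bar\tau_1+8\sqrt\theta$.

Under $\mathbb P_i$, the cycles meeting $[0,n]$, together with the position of the first one, have density $\bar\tau_i^{-1}\prod\pi_i(\text{cycle})$. By (5.4), the law for $i=0$ dominates $\bar\tau_1/\bar\tau_0$ times the law for $i=1$ restricted to sequences without bad cycles. As $\bar\tau_i\ge1$, the total variation distance on $[0,n]$ is at most
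$$8\sqrt\theta+\int_{\text{bad}}(n+\tau)\,d\pi_1\le8\sqrt\theta+(6n+24)\theta .$$
This proves the bound, after decreasing $c$. The last assertion follows as in Section 5.6. ∎

### 5.3 Proof of Theorem 4

All distances in this proof are Euclidean. Let $r>0$ be a small absolute constant, and put
$$t_*=100r,\qquad\eta=10^{-4}r^2,\qquad G=\{z:|\,\|z\|-t_*|\le\eta\}.$$
Choose $V_0$ smooth and radial, equal to 1 for $\|z\|\le r$ and for $\|z\|\ge1$, and equal to 0 for $r+\eta\le\|z\|\le1-\eta$. Obtain $V_1$ by adding a smooth radial bump supported in $G$, with maximum 1. As in Section 5.1, it suffices to prove that, for $y-x\in G$ and large $\beta$,
$$\mathbb P\big(w(\{x,y\}\mid\mathbf X)>0\big)\le e^{-c\beta}.\tag{5.5}$$

**Geometry.** Choose coordinates in which $x,y=(\mp s,0)$, so that $|2s-t_*|\le\eta$. Let $T=[-r,r]\times[t_*^2,t_*^2+r]$, let $D$ be its closed 1-neighbourhood, and set
$$W=\{z\in D:\|z-x\|>1-\eta,\ \|z-y\|>1-\eta\}.$$
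Let $z\in W$ and $p\in T$ satisfy $\|z-p\|\le1$. Then
$$1-2\eta+2s|z_1|-s^2<\|z\|^2\le1+2z\cdot p,$$
and so
$$2(s-r)|z_1|<s^2+2\eta+2z_2p_2 .$$
For small $r$ this gives $|z_1|<1/16$, and hence $|z_2|>0.99$. A negative $z_2$ would make the right side negative, because $p_2\ge t_*^2$. Thus $W\subset[-1/16,1/16]\times[0.99,1.01]$ has diameter less than $1/2$.

A point within $1-\eta$ of $x$ or $y$ that is compatible with both lies in $(x+G)\cup(y+G)$, a set of area at most $\eta$. On the event in (5.5), $\mathbf X\cap D$ lies in the union of this set and $W$.

Condition on $\omega=\mathbf X\setminus D$ and let $u(z)=\prod_{z'\in\omega}V_1(z-z')$. Note that $u=1$ on $T$. Put
$$\Theta=\sup\Big\{\int_Su:\ S\subset W,\ \operatorname{diam}S\le r\Big\}.$$

**Weight of the event.** If a configuration in $W$ of positive weight contains a $G$-pair, its other points lie in the two annuli around that pair. These configurations have total weight at most $\beta^2e^{\beta\eta}$.

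Every other configuration in $W$ of positive weight has diameter at most $r+\eta$. It lies in one of boundedly many unions of squares of a grid of mesh $\eta$, each union having diameter at most $r+4\eta$. Eroding the convex hull of such a union by $2\eta$ leaves a set of diameter at most $r$ and removes area at most $\eta$ (Appendix, (d)). The configurations of $W$ in one union therefore have weight at most $e^{\beta(\Theta+\eta)}$.

Including the annuli around $x$ and $y$, the event has weight $O(\beta^2e^{\beta(\Theta+2\eta)})$.

**The partition function.** Suppose that $T'\subset T$ and $S'\subset W$ have diameter at most $r$ and are at distance at least 1. Then
$$Z_D(\omega)\ge\exp\Big(\beta|T'|+\beta\int_{S'}u\Big).$$
Choose $S\subset W$ of diameter at most $r$ with $\int_Su\ge\Theta-\eta$. If $|S|\le0.75r^2$, take for $T'$ a disc of diameter $r$, and take $S'=\emptyset$.

Otherwise let $T'=[0,0.99r]\times[t_*^2,t_*^2+0.05r]$, which has area $0.0495r^2$. Let $S'$ consist of the points of $S$ at distance at least 1 from $T'$. Let $v$ be the unit vector in the direction of some point of $S$. For $z\in S$ and $\|p\|\le t_*$,
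$$\|z-p\|=v\cdot(z-p)+O(r^2).$$
Taking $p=x,y$ shows that $S\subset\{v\cdot z\ge b_0\}$ for some $b_0=1+s|v_1|-O(r^2)$. Taking $p\in T'$ shows that, for small $r$, the set $S\setminus S'$ lies in the strip $\{b_0\le v\cdot z\le b_0+0.051r\}$.

No line in this strip contains two points of $S$ more than $0.95r$ apart. If one did, the part of $S$ beyond the line would lie in half of the intersection of the discs of radius $r$ around these points. That half has area at most
$$\big(\arccos0.475-0.475\sqrt{1-0.475^2}\big)r^2<0.66r^2.$$
The rest of $S$ has area at most $0.051r^2$, contradicting $|S|>0.75r^2$. Hence $|S\setminus S'|\le0.95\cdot0.051\,r^2<|T'|-10\eta$.

In both cases $Z_D(\omega)\ge e^{\beta(\Theta+9\eta)}$. The probability in (5.5) is therefore $O(\beta^2e^{-7\eta\beta})$. ∎

### 5.4 Proof of Theorem 5

We may assume $\epsilon+e/\beta\le1$, so that $m\ge L\ge1$ and $\beta\le e^{2m}$.

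**Lemma 4.** *Let $C_1=16\cdot40^d$ and $V\in\mathcal V(\epsilon,H)$. For every boundary condition, the partition function of a cell is at most $e^{C_1mL}$, and the cell contains at most $C_1m$ points with probability at least $1/2$.*

*Proof.* Consider a cube of side $1/10$ with any boundary condition, and let $\sigma_k$ be the total weight of its $k$-point configurations. Then
$$\sigma_{k+1}\le\frac{\beta e^{-\epsilon k}}{k+1}\,\sigma_k .$$
We have $\epsilon m=L(1-e^{1-L})\ge L-1$. For $k\ge k_0=\lceil6m\rceil$ the factor is therefore at most $e/(6L)\le1/2$. The mean number of points is thus at most $k_0+1\le8m$, and the partition function is at most
$$2\sum_{k\le k_0}\frac{\beta^k}{k!}\le2e^{Lk_0}\exp(\beta e^{-L})\le e^{9mL}.$$
A cell is the union of $40^d$ such cubes. Since $V\le1$, partition functions are submultiplicative. Markov's inequality gives the second claim. ∎

Condition on the configuration outside the cells. Points in $x_k+A$ and $x_k+t+A$ do not interact with it. The conditional means therefore satisfy
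$$\mathbb EN_t=\beta^2h^{2d}\,\bar V(t)\,\mathbb EN_0,\qquad\mathbb EN_0\ge qe^{-C_1mL},$$
where $\bar V(t)$ is the average of $V(y-x)$ over $x\in A$ and $y\in t+A$.

By Hoeffding's inequality, all the counts are within $q^{3/4}$ of their conditional means, except with probability at most $2(2/h)^de^{-2\sqrt q}$. If $q^{1/4}\ge2e^{C_1mL}$, it follows that
$$|\widehat V_n(t)-\bar V(t)|\le4h^{-2d}e^{C_1mL}q^{-1/4}\qquad(t\in\mathcal T).$$
Averaging and passing to the nearest grid point add at most $3Kh\le3\delta/8$. This proves 1).

For 2), formula (2.1) bounds the expected number of exceptional points by
$$\beta n^d\,\mathbb P\big(\#(\mathbf X\cap(-1,1)^d)\le1\big).$$
By Proposition 1 and (5.2), this is at most $n^de^{-cmL}$. ∎

### 5.5 Proof of Theorem 6

**Separation.** Let $U,V\in\mathcal V(\epsilon,H)$ with $\|U-V\|_\infty>\delta$. We claim that, for every boundary condition and some $C_2=C_2(d,K)$,
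$$d_{TV}(f_k^U,f_k^V)\ge\sigma:=(\delta e^{-mH})^{C_2}.\tag{5.6}$$

Since $6Kh\le3\delta/4$, there is $t\in\mathcal T$ such that $|U-V|\ge\delta/4$ on $t+(-h,h)^d$. Independently draw $\mathbf x$ from $f_k^V$, $x$ uniformly from $x_k+A$, and $y$ uniformly from $x_k+t+A$. With $g=f_k^U/f_k^V$,
$$\frac{g(\mathbf x\cup\{x,y\})\,g(\mathbf x)}{g(\mathbf x\cup\{x\})\,g(\mathbf x\cup\{y\})}=\frac{U(y-x)}{V(y-x)}.$$
The right side differs from 1 by at least $\delta/4$. So $|g(\mathbf x')-1|\ge\delta/20$ for at least one of the four configurations $\mathbf x'$ on the left.

Put $m_1=C_1m$. The event $\{\#\mathbf x\le m_1\}$ has probability at least $1/2$ by Lemma 4. On this event, $f_k^V(\mathbf x)\le e^{H(2m_1+1)}f^V_k(\mathbf x')$ for all four $\mathbf x'$. Integrating, we get
$$\frac\delta{40}\le\sum_{\mathbf x'}\mathbb E\big[|g(\mathbf x')-1|;\ \#\mathbf x\le m_1\big]\le4(m_1+2)^2h^{-2d}e^{H(2m_1+1)}\int|f_k^U-f_k^V|\,d\nu .$$
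This proves (5.6).

**Approximation.** Write $\varrho(U,V)=q^{-1}\sum_kd_{TV}(f_k^U,f_k^V)$. Let $V$ be the true function, and choose $U\in\mathcal N$ with $\|U-V\|_\infty\le\zeta$.

Compare each of $U$ and $V$ with $\max(U,V)$ by Lemma 1, and evaluate the sum by (2.1). Both distances are at most $\zeta(4^{2d}\beta^2+4^d\beta\,\#\omega_k)$, where $\omega_k$ is the configuration in the $k$-th block outside its cell. Since $\mathbb E\#\omega_k\le6^d\beta$, we obtain $\mathbb E\varrho(U,V)\le C_3\beta^2\zeta$ with $C_3=C_3(d)$. Taking $\zeta=\delta\sigma/(12C_3\beta^2)$ gives
$$\mathbb P\big(\varrho(U,V)\ge\sigma/6\big)\le\delta/2 .$$

**Conclusion.** The choice $U'=\widetilde V_n$, $U''=U$ in the definition of $\Delta$ gives
$$\varrho(\widetilde V_n,U)\le\Delta(\widetilde V_n)+\Delta(U)\le2\Delta(U).$$
Also $\Delta(U)\le\Delta(V)+\varrho(U,V)$. Hence
$$\varrho(\widetilde V_n,V)\le2\Delta(V)+3\varrho(U,V).$$
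Hoeffding's inequality, applied conditionally on the outside of the cells, yields
$$\mathbb P\big(\Delta(V)\ge\sigma/4\big)\le2(\#\mathcal N)^2e^{-q\sigma^2/8}.$$
We can choose $\mathcal N$ with $\log\#\mathcal N=O(\zeta^{-d})$. Since $\beta\le e^{2m}$, the last bound is at most $\delta/2$ when $n\ge(e^{mH}/\delta)^C$. With probability at least $1-\delta$ we then have $\varrho(\widetilde V_n,V)<\sigma$. By (5.6), this implies $\|\widetilde V_n-V\|_\infty\le\delta$. ∎

### 5.6 Proof of Theorem 1

The functions of Theorem 2 differ by more than $1/2$ at $t_0$, so no estimate is within $1/4$ of both. The two error probabilities under the free models therefore sum to at least $1-n^de^{-c\Xi}$. Part 1) follows on replacing $c$ by $c/(2d)$. For part 2), use Theorem 5 if $L\le H$ and Theorem 6 if $H<L$. ∎

## 6 Appendix

The following classical facts are used above.

(a) *Existence* [2]. For every $\beta>0$ and every interaction function as in Section 2, there is at least one stationary Gibbs process on $\mathbb R^d$.

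(b) *Hoeffding's inequality* [7]. A sum of $q$ independent variables with values in $[0,1]$ deviates from its mean by at least $s$ with probability at most $2e^{-2s^2/q}$.

(c) *Metric entropy* [8]. For $0<\zeta<1$, every family of $K$-Lipschitz functions from $(-1,1)^d$ to $[0,1]$ contains a $\zeta$-net for the supremum norm whose cardinality has logarithm at most $C(d,K)\zeta^{-d}$.

(d) *Convex sets.* A planar convex body of diameter $s$ has perimeter at most $\pi s$. Its points within distance $\eta$ of the boundary therefore form a set of area at most $\pi s\eta$.

## References

[1] I. Ba, J.-F. Coeurjolly and F. Cuevas-Pacheco. Pairwise interaction function estimation of stationary Gibbs point processes using basis expansion. arXiv:2110.05391, 2021.

[2] E. Bertin, J.-M. Billiot and R. Drouilhet. Existence of "nearest-neighbour" spatial Gibbs models. *Advances in Applied Probability*, 31:895–909, 1999.

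[3] G. Bresler, D. Gamarnik and D. Shah. Structure learning of antiferromagnetic Ising models. *Advances in Neural Information Processing Systems*, 27, 2014. arXiv:1412.1443.

[4] J.-F. Coeurjolly and N. Morsli. Poisson intensity parameter estimation for stationary Gibbs point processes of finite interaction range. *Spatial Statistics*, 4:45–56, 2013.

[5] P. J. Diggle, D. J. Gates and A. Stibbard. A nonparametric estimator for pairwise-interaction point processes. *Biometrika*, 74:763–770, 1987.

[6] F. Frommer and M. Hanke. Spectral analysis of the linearized Henderson problem. arXiv:2612.28304, 2026.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

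[9] C. N. Likos, A. Lang, M. Watzlawek and H. Löwen. Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials. *Physical Review E*, 63:031206, 2001.

[10] N. Morsli. A nonparametric estimator for stationary pairwise interaction point processes under mixing conditions. Preprint hal-01179943v1, 2015.

[11] X. X. Nguyen and H. Zessin. Integral and differential characterizations of the Gibbs process. *Mathematische Nachrichten*, 88:105–115, 1979.

[12] N. P. Santhanam and M. J. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Transactions on Information Theory*, 58:4117–4134, 2012.

[13] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774, 1985.
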